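# TWO COUNTEREXAMPLES OR INFINITELY MANY: SLOW CONVERGENCE OF CONSISTENT ESTIMATES OF THE BAYES ERROR AND OTHER BOUNDED FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Antos, Devroye and Györfi showed that one distribution can make any Bayes error estimate converge arbitrarily slowly along a subsequence of sample sizes. We ask how many fixed distributions are needed to cover all large sample sizes. For consistent procedures in any i.i.d. decision problem with a bounded Borel loss and a Borel class of distributions, the answer is one, two or infinity. For a consistently estimable bounded real functional it is never one. It is two if and only if the functional has no shrinking confidence intervals with pointwise asymptotic coverage above $1/2$.

For the Bayes error on $\mathbb R^d$ the answer is two. If $a_n\to0$ and $0<a_n<1/4$, then for every universally consistent estimate there are two distributions such that, for every $n\ge1$, the expected error exceeds $a_n$ under at least one of them. On the integers, or without consistency, $k\ge2$ distributions suffice for this if and only if $\sum_n a_n^k<\infty$.

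INDEX TERMS. Statistical pattern recognition, Bayes error, estimation of functionals, lower bounds, rates of convergence, confidence intervals.

## 1. Introduction.

Let $D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\{0,1\}$, and let
$$L^*(P)=\inf_g P\{g(X)\ne Y\}$$
be the Bayes error. An estimate is a sequence $\phi=\{\phi_n\}$ of Borel functions of $D_n$, which we may take to have values in $[0,1]$. Its risk is
$$R_n(\phi,P)=\mathbf E_P|\phi_n(D_n)-L^*(P)|.$$
Some estimates have risk tending to zero for every $P$. The holdout error of a universally consistent classifier is one. Two negative results limit the speed of this convergence. The first is Theorem 8.5 of Devroye, Györfi and Lugosi (1996), and the second is due to Antos, Devroye and Györfi (1999). We write $\mathcal N=\{1,2,\ldots\}$ and call a positive sequence tending to zero a *rate*.

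THEOREM 1. *Let $\phi$ be any estimate of the Bayes error.*

*(i) For each $n$ and $\epsilon>0$, some $P$ has $R_n(\phi,P)\ge1/4-\epsilon$.*

*(ii) For each rate $\{a_n\}$, some $P$ on $\mathcal N\times\{0,1\}$ has $R_n(\phi,P)\ge a_n$ infinitely often.*

Part (i) covers all sample sizes, but uses infinitely many distributions. Part (ii) uses one distribution, but covers only a subsequence. Its authors observed that this is unavoidable: an estimate that ignores the data and sweeps through the dyadic rationals comes within $O(1/n)$ of $L^*$ infinitely often.

Later bounds hold along subsequences as well. See Antos and Kontoyiannis (2001) for the entropy and other functionals of discrete distributions, Devroye, Schäfer, Györfi and Walk (2003) for the residual variance, and Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) for universal learning. In contrast, one distribution covers all sample sizes in density estimation (Birgé, 1986) and in classification (Theorem 7.2 of Devroye, Györfi and Lugosi, 1996).

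In this note we count the distributions needed to cover all sample sizes. The question makes sense in any decision problem. Let $\mathcal P$ be a nonempty class of distributions on a Euclidean space, Borel in the weak topology, and let $D_n$ be an i.i.d. sample from $P\in\mathcal P$. A procedure $\phi$ selects an action $\phi_n(D_n)$ and suffers a loss in $[0,1]$, which must be jointly Borel in $(P,D_n)$. We denote the expected loss by $R_n(\phi,P)$, and call $\phi$ *consistent* if $R_n(\phi,P)\to0$ for all $P\in\mathcal P$.

Say that $P_1,\ldots,P_k\in\mathcal P$, not necessarily distinct, *force* the rate $\{a_n\}$ on $\phi$ if
$$\max_{1\le i\le k}R_n(\phi,P_i)>a_n \tag{1}$$
for all sufficiently large $n$. Let $\kappa$ be the least $k$ such that every rate can be forced on every consistent procedure by some $k$ distributions, which may depend on both. Put $\kappa=\infty$ if there is no such $k$. For classification, with the excess error probability as the loss, $\kappa=1$.

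THEOREM 2. *In every such problem that has a consistent procedure, $\kappa\in\{1,2,\infty\}$. If $\kappa>2$, then there are a consistent procedure $\psi$ and a rate that no finite subset of $\mathcal P$ forces on $\psi$.*

For real functionals we can say which case occurs. Let $F:\mathcal P\to[0,1]$ be estimated with loss $|\phi_n-F(P)|$. Say that $F$ has *error bars* if there are closed intervals $I_n\subseteq[0,1]$, whose endpoints are Borel functions of $D_n$, such that for each $P\in\mathcal P$,
$$|I_n|\to0\ \text{ in probability},\qquad \liminf_n\mathbf P_P\{F(P)\in I_n\}>1/2 .$$
No uniformity in $P$ is required. Call an estimate $\psi$ *universally superior* to $\phi$ if for each $P\in\mathcal P$ there is a $c<1$ with $R_n(\psi,P)\le c\,R_n(\phi,P)$ for all large $n$.

THEOREM 3. *Let $\mathcal P$ be a Borel class, and let $F:\mathcal P\to[0,1]$ have a consistent estimate. Then $\kappa\in\{2,\infty\}$, and the following are equivalent:*

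*(a) $\kappa=\infty$;*

*(b) $F$ has error bars;*

*(c) some consistent estimate is universally superior to some consistent estimate.*

The Bayes error exhibits both cases, with sharp bounds in each.

THEOREM 4. *Let $\mu$ be a nonatomic distribution on $\mathbb R^d$, and let $\phi$ be a Bayes error estimate that is consistent whenever $X$ has distribution $\mu$. Let $\{a_n\}$ be a rate with $a_n<1/4$ for all $n$. Then there are distributions $P_1,P_2$, both with marginal $\mu$, such that*
$$\max\{R_n(\phi,P_1),R_n(\phi,P_2)\}>a_n\qquad\text{for every } n\ge1 .$$

THEOREM 5. *For $k\ge2$ and a rate $\{a_n\}$, the following statements about Bayes error estimation are equivalent:*

*(i) $a_n<1/4$ for all $n$, and $\sum_n a_n^k<\infty$;*

*(ii) for every estimate, some $k$ distributions on $\mathcal N\times\{0,1\}$ satisfy (1) for every $n\ge1$;*

*(iii) the same holds for every estimate that is consistent for all distributions on $\mathcal N\times\{0,1\}$;*

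*(iv) for every estimate, some $k$ distributions on $\mathbb R^d\times\{0,1\}$ satisfy (1) for every $n\ge1$.*

*If $\sum_n a_n^k=\infty$, then (ii)–(iv) fail even when (1) is required only for large $n$.*

Apart from the choice of marginal, Theorem 4 contains both parts of Theorem 1. It cannot be improved in any of the following ways:

- The constant $1/4$ cannot be raised, since a consistent estimate may equal $1/4$ at any given $n$.
- Two distributions cannot be reduced to one, by Theorem 3.
- Consistency cannot be dropped, and the counterexamples cannot be placed on the integers, by Theorem 5.

Thus $\kappa=2$ on $\mathbb R^d$ and $\kappa=\infty$ on $\mathcal N$. On $\mathcal N$, the rate $n^{-\alpha}/5$ with $0<\alpha\le1/2$ takes exactly $\lfloor1/\alpha\rfloor+1$ distributions.

Theorem 3 also extends bounds of Antos and Kontoyiannis (2001) to all large $n$, for consistent estimates.

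COROLLARY. *Let $H$ be either the entropy or the mean of a distribution on $\mathcal N$, and suppose that the real-valued statistics $\phi_n$ tend to $H(P)$ in probability whenever $H(P)<\infty$. For each rate $\{a_n\}$ there are $P_1,P_2$ with finite $H$ such that*
$$\max_{i=1,2}\mathbf E_{P_i}\min\{1,|\phi_n-H(P_i)|\}>a_n\qquad\text{for all large } n.$$

Condition (b) differs from the classical requirements on confidence intervals. The impossibility theorems of Bahadur and Savage (1956) and Donoho (1988) concern coverage that is uniform in $P$. Kuchibhotla, Balakrishnan and Wasserman (2022) characterize the existence of confidence intervals that need not shrink. Condition (c) has a deterministic ancestor: Delahaye and Germain-Bonne (1980) showed that no transformation accelerates all convergent sequences, and Brezinski (1983) used acceleration to control errors.

Our proofs borrow the sweeping sequence and the randomly labelled blocks from Antos, Devroye and Györfi (1999). Lemma 1 is classical in substance. It combines the complementation argument of Sierpiński (1938) with the description of meager filters in Talagrand (1980).

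## 2. Proof of Theorem 2.

We identify subsets of $\mathcal N$ with points of $\{0,1\}^{\mathcal N}$. Two standard facts are used. Analytic sets have the Baire property. A set with the Baire property that is invariant under changes of finitely many coordinates is meager or comeager. (See Theorems 21.6 and 8.47 of Kechris, 1995.)

LEMMA 1. *Let $\mathcal G$ be an analytic family of subsets of $\mathcal N$ such that $G\cap G'$ is infinite for all $G,G'\in\mathcal G$. Then $\mathcal N$ can be cut into consecutive finite intervals $J_1,J_2,\ldots$ so that each $G\in\mathcal G$ meets all but finitely many of them.*

PROOF. Put
$$\mathcal H=\{(G\cup S)\setminus T:\ G\in\mathcal G,\ S\subseteq\mathcal N,\ T\text{ finite}\}.$$
This family is analytic and invariant under finite changes. Complementation is a homeomorphism that maps $\mathcal H$ to a family disjoint from $\mathcal H$. Hence $\mathcal H$ is not comeager, so it is meager. Cover it by closed nowhere dense sets $C_1\subseteq C_2\subseteq\cdots$.

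Suppose that $J_1,\ldots,J_{m-1}$ have total length $t$. There is a nonempty binary word $w$ such that, for every word $v$ of length $t$, no sequence beginning with $vw$ lies in $C_m$. To find it, treat the $2^t$ words $v$ in turn, extending $w$ each time. Let $J_m$ consist of the next $|w|$ integers, and let $T_m\subseteq J_m$ have indicator $w$. Then $S\cap J_m=T_m$ implies $S\notin C_m$.

If some $G\in\mathcal G$ missed infinitely many $J_m$, we could add the corresponding sets $T_m$ to $G$. The result would be a member of $\mathcal H$ lying outside infinitely many $C_m$, and hence outside all of them. This is a contradiction. $\square$

A *$k$-selector* is a sequence of Borel statistics $s_n(D_n)\in\{1,\ldots,k\}$. It *separates* $P_1,\ldots,P_k$ if, for some $c>0$, we have $\mathbf P_{P_i}\{s_n\ne i\}\le e^{-cn}$ for all $i$ and all large $n$.

LEMMA 2. *For each $k$ there is a countable family $\mathcal S_k$ of $k$-selectors such that any $k$ distinct distributions are separated by one of them.*

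PROOF. List the boxes with rational corners. For an integer $t$ and points $q_1,\ldots,q_k\in\mathbb Q^t$, let the selector compute the vector of empirical frequencies of the first $t$ boxes and return the least index of a nearest $q_i$.

Given distinct $P_1,\ldots,P_k$, choose $t$ so that their vectors of probabilities are distinct, with minimal distance $\delta$. Choose $q_i$ within $\delta/4$ of the vector of $P_i$, and apply Hoeffding's inequality. $\square$

Now suppose that $\kappa>2$. Then there are a consistent $\phi$ and a rate $\{a_n\}$ that no pair forces on $\phi$. In other words, the sets
$$G(P)=\{n:R_n(\phi,P)\le a_n\}$$
have pairwise infinite intersections. The map $P\mapsto G(P)$ is Borel, so its range is analytic and Lemma 1 applies. Put $\alpha_m=\max_{j\in J_m}a_j$, so that $\alpha_m\to0$. For every $P\in\mathcal P$,
$$\min_{j\in J_m}R_j(\phi,P)\le\alpha_m\qquad\text{for all large } m. \tag{2}$$

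Each distribution therefore has a good sample size in each late interval. The new procedure makes these good sample sizes coincide.

Throughout the paper, *rounds* are consecutive finite intervals $W_m$ that cover all large integers. What a procedure does before the first round is immaterial.

Let $s^1,s^2,\ldots$ list $\bigcup_k\mathcal S_k$, each member infinitely often, and let $s^m$ be a $k_m$-selector. Choose rounds so long that
$$\min W_m\ge2\max J_m,\qquad |W_m|\ge|J_m|^{k_m}.$$
Attach to each $n\in W_m$ a vector $h_n\in J_m^{k_m}$, in such a way that every vector is used. For $n\in W_m$, apply $s^m$ to the last $\lceil n/2\rceil$ observations. If it returns $i$, put $j=h_n(i)$ and $\psi_n=\phi_j(D_j)$.

The selector is independent of the observations passed to $\phi$. Hence
$$R_n(\psi,P)\le\max_{j\in J_m}R_j(\phi,P),$$
and $\psi$ is consistent.

Let $P_1,\ldots,P_k$ be distinct, and take any large $m$ for which $s^m$ separates them. For some $n\in W_m$, the index $h_n(i)$ attains the minimum in (2) for $P_i$, simultaneously for all $i$. For this $n$,
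$$\max_iR_n(\psi,P_i)\le\alpha_m+e^{-cn/2}\le\alpha_m+1/n .$$
There are infinitely many such $m$. So no finite set forces on $\psi$ the rate that equals $\alpha_m+1/n$ for $n\in W_m$. $\square$

## 3. Proof of Theorem 3.

For an estimate $\phi$, write $f_j(P)=\mathbf E_P\phi_j$. Then $|f_j(P)-F(P)|\le R_j(\phi,P)$.

Let $S$ be a $[0,1]$-valued statistic of at most $t$ observations, and let $\bar S$ be its average over $\lfloor n/t\rfloor$ disjoint groups of size $t$ in $D_n$. If $n\ge t^6$, Hoeffding's inequality gives
$$\mathbf P\left\{|\bar S-\mathbf ES|>\frac1{4t}\right\}\le2e^{-n/(16t^3)}\le2e^{-\sqrt n/16}. \tag{3}$$
Error bars are tacitly intersected with $[0,1]$. We first strengthen them by the usual median device.

LEMMA 3. *If $F$ has error bars, they can be chosen so that for each $P$ and $\epsilon>0$ there is a $c>0$ with*
$$\mathbf P_P\{F(P)\notin I_n\ \text{ or }\ |I_n|>\epsilon\}\le e^{-c\sqrt n}\qquad\text{for all large } n.$$

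PROOF. Let $t$ be the largest odd integer not exceeding $\sqrt n$. Compute the given intervals on $t$ disjoint groups of size $t$. Let the new interval run from the median of the left endpoints to the median of the right endpoints.

For some $\delta>0$ and all large $t$, each given interval has probability at least $1/2+\delta$ of containing $F(P)$ and having length at most $\epsilon/2$. By Hoeffding's inequality, a majority do so except with probability at most $e^{-2\delta^2t}$. In that case the two medians lie in $[F(P)-\epsilon/2,F(P)]$ and $[F(P),F(P)+\epsilon/2]$, respectively. $\square$

LEMMA 4. *Let $k\ge1$, and let $\{a_n\}$ be a rate with $\sum_n a_n^k=\infty$. There is an estimate $\psi$ on which no $k$ distributions force $\{a_n\}$. If $F$ has error bars, $\psi$ can be taken consistent.*

PROOF. Let $M=\{n:n^{-2}\le a_n\le1\}$. For $n\in M$, round $a_n$ down to a power of two, $\delta_n$. Since $\sum_{n\in M}\delta_n^k=\infty$, there are rounds with $\sum_{n\in W_m\cap M}\delta_n^k\ge1$.

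In each round, cubes with these sides $\delta_n$ can cover $[0,1]^k$. Place them in order of decreasing size, each in an unoccupied dyadic position. Such a position exists until the unit cube is full, and the total volume is enough to fill it. Let $b_n\in[0,1]^k$ be the center of the cube with index $n$. For unused indices let $b_n=0$.

List $\mathcal S_1\cup\cdots\cup\mathcal S_k$ as $s^1,s^2,\ldots$, each member infinitely often. Take $I_n$ from Lemma 3 if $F$ has error bars, and $I_n=[0,1]$ otherwise. For $n\in W_m$, let $\psi_n$ be the point of $I_n$ nearest to the coordinate $b_n(i)$, where $i=s_n^m(D_n)$. When $F$ has error bars, $\psi$ is consistent because $\psi_n\in I_n$.

Let $P_1,\ldots,P_r$ be distinct, with $r\le k$, and take any large $m$ for which $s^m$ separates them. Some $n\in W_m\cap M$ has $|b_n(i)-F(P_i)|\le a_n/2$ for all $i\le r$. Projection onto an interval containing $F(P_i)$ does not increase the distance to $F(P_i)$. Since $a_n\ge n^{-2}$,
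$$\max_iR_n(\psi,P_i)\le a_n/2+e^{-cn}+e^{-c\sqrt n}\le a_n .$$
This happens for infinitely many $n$. $\square$

*(b) implies (a).* Apply Lemma 4, for each $k$, with $a_n=1/\log(n+1)$.

*(a) implies (b).* Section 2 provides a consistent $\phi$ satisfying (2). For large $n$, put $t=\lfloor n^{1/6}\rfloor$ and let $m$ be the largest index with $\max J_m\le t$. Take the smallest interval containing the averages $\bar\phi_j$, $j\in J_m$, and widen it by $\alpha_m+1/t$ on each side.

By (2) and (3), with probability tending to one this interval contains $F(P)$ and has length at most
$$2\max_{j\in J_m}R_j(\phi,P)+2\alpha_m+3/t .$$
This bound tends to zero.

*(c) implies (b).* Let $\psi$ be universally superior to $\phi$, both being consistent, and put $\Delta_j=|\phi_j-\psi_j|$. Fix $P$, with its constant $c<1$. For large $j$,
$$(1-c)R_j(\phi,P)\le\mathbf E_P\Delta_j .$$
Since $\mathbf E_P\Delta_j\to0$, it follows that $R_j(\phi,P)\le\sqrt{\mathbf E_P\Delta_j}$ for large $j$. Put $t=\lfloor n^{1/6}\rfloor$. By (3), the intervals with center $\bar\phi_t$ and radius $\sqrt{\bar\Delta_t+1/t}+1/t$ are error bars.

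*(b) implies (c).* Take $I_n$ from Lemma 3, let $\psi_n$ be its midpoint, and put $w_n=\max\{|I_n|,1/n\}$. Obtain $\phi_n$ by moving $\psi_n$ a distance $\sqrt{w_n}/2$, upwards if $\psi_n\le1/2$ and downwards otherwise. Both estimates are consistent.

For each $\epsilon>0$ and all large $n$,
$$R_n(\psi,P)\le\sqrt\epsilon\;\mathbf E_P\sqrt{w_n}+e^{-c\sqrt n}.$$
As $w_n\ge1/n$, this gives $R_n(\psi,P)=o(\mathbf E_P\sqrt{w_n})$. On the other hand,
$$R_n(\phi,P)\ge\tfrac12\mathbf E_P\sqrt{w_n}-R_n(\psi,P).$$
Hence $R_n(\psi,P)/R_n(\phi,P)\to0$.

*The value $\kappa=1$ is impossible.* We construct a consistent $\psi$ such that $R_n(\psi,P)\le1/n$ infinitely often for every $P$. Error bars need not exist, but intervals that shrink and are correct in infinitely many rounds will do. We shall open an interval of radius $2/r$ whenever the sequence $f_j(P)$ completes a new jump larger than $1/r$. (Approximations that catch up with their limit infinitely often also occur in computability theory; see Hertling, Hölzl and Janicki, 2023.)

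For a sequence $y$, a number $\tau>0$ and $m\le\infty$, let $V_m(y,\tau)$ be the supremum of the number of pairs in a chain
$$i_1<j_1\le i_2<j_2\le\cdots,$$
with all indices at most $m$, such that $|y_{j_l}-y_{i_l}|>\tau$ for each $l$.

Let $\phi$ be consistent. Choose rounds $W_2,W_3,\ldots$ with $\min W_m\ge m^6$ and $\sum_{n\in W_m}1/n\ge1$. Choose $b_n\in[0,1]$ so that, in each round, the closed intervals with centers $b_n$ and lengths $1/n$ cover $[0,1]$.

For $n\in W_m$, compute $y_j=\bar\phi_j$ for $j\le m$, using groups of size $m$. Call $r\in\{2,\ldots,m\}$ *active* if $r=m$ or
$$V_m\Big(y,\frac1r+\frac1{2m}\Big)>V_{m-1}\Big(y,\frac1r+\frac3m\Big).$$
Let $\rho$ be the least active $r$. Let $\psi_n$ be the point of $[y_m-2/\rho,\,y_m+2/\rho]$ nearest to $b_n$.

Fix $P$ and write $f_j=f_j(P)$. Let $A_n$ be the event that $|y_j-f_j|\le1/(4m)$ for all $j\le m$. By (3), $\mathbf P\{A_n^c\}\le1/(2n)$ for large $n$. On $A_n$, corresponding increments of $y$ and $f$ differ by at most $1/(2m)$.

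Since $f_j\to F(P)$, the number $\nu_r=V_\infty(f,1/r)$ is finite. A longest chain involves finitely many strict inequalities. So $V_m(f,1/r+\delta)=\nu_r$ whenever $m$ is large and $\delta\ge0$ is small. For fixed $r$ and large $m$, we therefore have on $A_n$
$$V_m\Big(y,\frac1r+\frac1{2m}\Big)\le\nu_r=V_{m-1}\Big(f,\frac1r+\frac4m\Big)\le V_{m-1}\Big(y,\frac1r+\frac3m\Big),$$
and $r$ is not active. Thus $\rho\to\infty$ in probability, and $\psi$ is consistent.

Next fix $r\ge2$. The numbers $v_m=V_m(f,1/r+1/m)$ are nondecreasing and reach $\nu_r$. Let $m$ be the least integer with $m\ge r$ and $v_m=\nu_r$. Then $|f_j-f_m|\le1/r$ for all $j>m$, since otherwise the pair $(m,j)$ would extend a longest chain. Hence $|F(P)-f_m|\le1/r$.

For $n\in W_m$, the index $r$ is active on $A_n$. This is clear if $m=r$. If $m>r$, then $5/(2m)\ge1/(m-1)$ gives
$$V_m\Big(y,\frac1r+\frac1{2m}\Big)\ge v_m>v_{m-1}\ge V_{m-1}\Big(y,\frac1r+\frac3m\Big).$$
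So on $A_n$ we have $\rho\le r$ and
$$|F(P)-y_m|\le\frac1r+\frac1{4m}\le\frac2\rho .$$

Choose $n\in W_m$ with $|b_n-F(P)|\le1/(2n)$. If $r$ is large, then
$$R_n(\psi,P)\le\frac1{2n}+\mathbf P\{A_n^c\}\le\frac1n .$$
Since $n\ge m\ge r$, there are infinitely many such $n$. Thus $\kappa\ne1$, and Theorem 2 completes the proof. $\square$

## 4. Proof of Theorem 4.

We keep the notation $f_n(P)=\mathbf E_P\phi_n$, and write $\eta(x)=P\{Y=1\mid X=x\}$. The next lemma lets us replace noise by fixed labels while hardly changing $f_n$.

LEMMA 5. *Let $P$ have marginal $\mu$, which may have atoms. Let $C_1,C_2,\ldots$ be finitely or countably many disjoint Borel cells with $\mu(C_j)\le1/\ell$, on which $\eta=1/2$. Let $Z_j$ be independent fair bits, and obtain $P_Z$ from $P$ by setting $\eta=Z_j$ on $C_j$. Then*
$$\mathbf E\,(f_n(P_Z)-f_n(P))^2\le4n^2/\ell .$$

PROOF. Split a sample of size $2n$ into halves $D,D'$, and put
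$$\Pi=(\phi_n(D)-f_n(P))(\phi_n(D')-f_n(P)).$$
If we first draw $Z$ and then sample from $P_Z$, the mean of $\Pi$ is the quantity to be bounded. If we sample from $P$, it is zero.

The $X_i$ have the same law in both experiments. Given the $X_i$, so do the labels, unless two of the $X_i$ share a cell. That event has probability at most
$$\binom{2n}2\sum_j\mu(C_j)^2\le2n^2/\ell .$$
The claim follows from $|\Pi|\le1$. $\square$

We build the two distributions in alternation. Each keeps the estimate too high while the estimate adjusts to the latest change in the other.

Put $\gamma=1/4-\max_na_n>0$. Partition $\mathbb R^d$ into Borel sets $B_1,B_2,\ldots$ with $\mu$-measures
$$p_1=1-\gamma,\qquad p_i=\gamma2^{1-i}\quad(i\ge2).$$
Put $\epsilon_i=\gamma2^{-i-3}$. Then $\sum_{j\ge1}\epsilon_j=\gamma/8$, and $\sum_{j\ge i}\epsilon_j=p_i/8$ for $i\ge2$.

Let $Q_{-1}=Q_0$ have marginal $\mu$ and $\eta\equiv1/2$, and let $N_0=0$. At step $i\ge1$, first use consistency to choose $N_i>N_{i-1}$ such that
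$$|f_n(Q_{i-1})-L^*(Q_{i-1})|\le\frac{p_{i+1}}8\quad\text{and}\quad a_n\le\frac{p_{i+1}}8\qquad\text{for all } n>N_i. \tag{4}$$
Then cut $B_i$ into $\ell>4N_i^3/\epsilon_i^2$ cells of equal measure. Under $Q_{i-2}$ we have $\eta=1/2$ on $B_i$. By Lemma 5, summed over $n\le N_i$, some labelling of the cells turns $Q_{i-2}$ into a distribution $Q_i$ with
$$|f_n(Q_i)-f_n(Q_{i-2})|\le\epsilon_i\qquad\text{for all } n\le N_i. \tag{5}$$
Note that $L^*(Q_i)=L^*(Q_{i-2})-p_i/2$.

The $Q_i$ with odd index converge in total variation to a distribution $P_1$, and those with even index to a distribution $P_2$. Both limits have marginal $\mu$. The functions $f_n$ and $L^*$ are continuous in total variation.

Let $N_{i-1}<n\le N_i$ with $i\ge2$, and let $P$ be the limit whose index has the parity of $i$. Summing (5) over the steps $i,i+2,\ldots$ and then using (4) at step $i-1$, we get
$$f_n(P)\ge f_n(Q_{i-2})-\frac{p_i}8\ge L^*(Q_{i-2})-\frac{p_i}4\ge L^*(P)+\frac{p_i}4 .$$
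Hence $R_n(\phi,P)\ge p_i/4>a_n$.

Finally let $n\le N_1$. By (5), $|f_n(P_1)-f_n(P_2)|\le\gamma/8$. Also $L^*(P_1)\le\gamma/2$ and $L^*(P_2)\ge(1-\gamma)/2$. Therefore
$$R_n(\phi,P_1)+R_n(\phi,P_2)\ge\frac12-\frac{9\gamma}8>\frac12-2\gamma\ge2a_n .\qquad\square$$

## 5. Proof of Theorem 5.

Assume (i), and again put $\gamma=1/4-\max_na_n$. Choose positive integers $N_0<N_1<\cdots$, and then $\ell_0\le\ell_1\le\cdots$, such that
$$\sum_{n>N_{m-1}}\Big(\frac{2^{m+2}a_n}\gamma\Big)^k\le2^{-m-2}\quad(m\ge1), \tag{6}$$
$$\frac k{\ell_m}\sum_{n\le N_m}\frac{4n^2}{\gamma^2a_n^2}\le2^{-m-3}\quad(m\ge0). \tag{7}$$

Cut $\mathcal N$ into blocks $B_0,B_1,\ldots$ of sizes $\ell_0,\ell_1,\ldots$. Give $B_0$ mass $1-\gamma$, and give $B_i$ mass $\gamma2^{-i}$ for $i\ge1$. Spread the mass evenly within each block.

Two bit sequences $u$ and $z$ specify the labels. On $B_i$, the label is a fair coin if $u_i=1$, and equals $z_X$ if $u_i=0$. The Bayes error is
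$$L^*=\frac{1-\gamma}2\,u_0+\frac\gamma2\sum_{i\ge1}u_i2^{-i}.$$

Draw $P_1,\ldots,P_k$ independently from this family. All bits are independent and fair, except that $u_0=0$ for $P_1$ and $u_0=1$ for the others. Let $P_j^m$ be obtained from $P_j$ by setting $u_i=1$ for all $i\ge m$.

Condition on $u$ and on the bits of $z$ in the blocks before $B_m$. Lemma 5 applies to $P_j^m$, the cells being the points of the blocks $B_i$ with $i\ge m$ and $u_i=0$. By Markov's inequality and (7), with probability at least $3/4$,
$$|f_n(P_j)-f_n(P_j^m)|\le\gamma a_n\qquad\text{for all } j,\ m\ge0,\ n\le N_m. \tag{8}$$

Now let $m\ge1$, and condition instead on $z$ and $u_0,\ldots,u_{m-1}$. Then $f_n(P_j^m)$ is fixed, while $L^*(P_j)$ is uniform on an interval of length $\gamma2^{-m}$. These two numbers are therefore within $2a_n$ of each other with probability at most $2^{m+2}a_n/\gamma$. By independence and (6), with probability at least $3/4$,
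$$\max_j|f_n(P_j^m)-L^*(P_j)|>2a_n\qquad\text{for all } m\ge1,\ N_{m-1}<n\le N_m. \tag{9}$$

Fix a realization satisfying (8) and (9). Together they give (1) for all $n>N_0$. For $n\le N_0$, we have $P_1^0=P_2^0$, so (8) gives $|f_n(P_1)-f_n(P_2)|\le\gamma/2$. Since $L^*(P_2)-L^*(P_1)\ge1/2-\gamma$,
$$R_n(\phi,P_1)+R_n(\phi,P_2)\ge\frac12-\frac{3\gamma}2>2a_n .$$
This proves (ii), which implies (iii) and (iv).

Conversely, suppose that $a_n\ge1/4$ for some $n$. A consistent estimate that equals $1/4$ at this $n$ refutes (ii)–(iv).

Suppose instead that $\sum_na_n^k=\infty$. Lemma 4 refutes (ii) and (iv), even for large $n$. It refutes (iii) in the same way once we show that $L^*$ has error bars on $\mathcal N\times\{0,1\}$.

Let $\widehat P$ be the empirical distribution and let $t=\lfloor n^{1/4}\rfloor$. Put
$$\widehat L=\sum_{x\le t}\min_y\widehat P(x,y),\qquad \widehat M=\widehat P\{X>t\},\qquad T=\sum_{x\le t}\sum_y|\widehat P(x,y)-P(x,y)| .$$
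Then
$$|\widehat L-L^*|\le T+P\{X>t\}\le2T+\widehat M,\qquad \mathbf ET\le t/\sqrt n\le n^{-1/4}.$$
The interval with center $\widehat L$ and radius $\widehat M+n^{-1/8}$ thus misses $L^*$ with probability at most $2n^{-1/8}$. Its length tends to zero in probability, because $\mathbf E\widehat M=P\{X>t\}\to0$. $\square$

## 6. Proof of the Corollary.

On the Borel class $\{H<\infty\}$, put $F=H/(1+H)$. The statistic $\phi_n^+/(1+\phi_n^+)$ is a consistent estimate of $F$, and its error is at most $\min\{1,|\phi_n-H|\}$. By Theorem 3, it suffices to show that $F$ has no error bars. We use a category argument in the manner of Le Cam and Schwartz (1960).

Suppose that $I_n=[l_n,u_n]$ are as in Lemma 3. The functions
$$\underline F_n(P)=\mathbf E_Pl_n-1/n,\qquad \overline F_n(P)=\mathbf E_Pu_n+1/n$$
are continuous in total variation. For each $P$ they tend to $F(P)$, and they enclose $F(P)$ for all large $n$.

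By Fatou's lemma, $K=\{H\le2\}$ is closed in total variation, and hence complete. It is the union of the closed sets
$$K_N=\{P\in K:\ \underline F_n(P)\le\overline F_{n'}(P)\ \text{ for all } n,n'\ge N\}.$$
On $K_N$ we have $F=\sup_{n\ge N}\underline F_n=\inf_{n\ge N}\overline F_n$, so the restriction of $F$ to $K_N$ is continuous. By Baire's theorem, the restriction of $H$ to some nonempty relatively open set $U\subseteq K$ is continuous.

The set $U$ contains a finitely supported $P$ with $H(P)<2$. To obtain one, start from any member of $U$. Move a remote tail, and if necessary a little more mass, to the most likely point (for the entropy) or to the point $1$ (for the mean).

Put $c=(2-H(P))/2$. For the entropy, mix into $P$ the uniform distribution on $j$ new points, with weight $c/\log j$. For the mean, mix in the point mass at $j$, with weight $c/j$. As $j\to\infty$, the mixtures tend to $P$ while their values of $H$ tend to $H(P)+c<2$. They eventually lie in $U$, which contradicts continuity. $\square$

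## 7. Conclusion.

Three problems of pattern recognition that all have arbitrarily slow rates realize the three possible values of $\kappa$. Against consistent methods, one counterexample covers all large sample sizes in classification. Two are needed, and suffice, for the Bayes error on $\mathbb R^d$. No finite number suffices for the Bayes error on the integers.

Antos, Devroye and Györfi (1999) closed by warning against distribution-free error bounds for $L^*$ and against claims of universal superiority. In the precise senses used here, slow convergence alone rules out neither. Both error bars and a universally superior pair of consistent estimates exist on the integers, where their counterexamples live.

On $\mathbb R^d$, Theorems 3 and 4 turn both warnings into theorems, even when the nonatomic marginal is known. There are no error bars, and no consistent Bayes error estimate is universally superior to any other consistent one.

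## 8. References.

[1] A. Antos, L. Devroye, and L. Györfi, "Lower bounds for Bayes error estimation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 21, pp. 643–645, 1999.

[2] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures and Algorithms*, vol. 19, pp. 163–193, 2001.

[3] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, vol. 27, pp. 1115–1122, 1956.

[4] L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probability Theory and Related Fields*, vol. 71, pp. 271–291, 1986.

[5] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," in: *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021; arXiv:2011.04483.

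[6] C. Brezinski, "Error control in convergence acceleration processes," *IMA Journal of Numerical Analysis*, vol. 3, pp. 65–80, 1983.

[7] J. P. Delahaye and B. Germain-Bonne, "Résultats négatifs en accélération de la convergence," *Numerische Mathematik*, vol. 35, pp. 443–457, 1980.

[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer-Verlag, New York, 1996.

[9] L. Devroye, D. Schäfer, L. Györfi, and H. Walk, "The estimation problem of minimum mean squared error," *Statistics and Decisions*, vol. 21, pp. 15–28, 2003.

[10] D. L. Donoho, "One-sided inference about functionals of a density," *Annals of Statistics*, vol. 16, pp. 1390–1420, 1988.

[11] P. Hertling, R. Hölzl, and P. Janicki, "Regainingly approximable numbers and sets," arXiv preprint, 2023.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

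[13] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, "Median regularity and honest inference," arXiv:2206.02954, 2022.

[14] L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

[15] W. Sierpiński, "Fonctions additives non complètement additives et fonctions non mesurables," *Fundamenta Mathematicae*, vol. 30, pp. 96–99, 1938.

[16] M. Talagrand, "Compacts de fonctions mesurables et filtres non mesurables," *Studia Mathematica*, vol. 67, pp. 13–43, 1980.
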